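\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Real}{\mathbb R}
\newcommand{\CS}{\mathcal S}
\newcommand{\CP}{\mathcal P}
\newcommand{\CE}{\mathcal E}
\newcommand{\Bk}{\mathbf k}
\newcommand{\Bm}{\mathbf m}
\newcommand{\Bs}{\mathbf s}
\newcommand{\Ba}{\mathbf a}
\newcommand{\Bw}{\mathbf w}
\newcommand{\Bx}{\mathbf x}
\newcommand{\Bz}{\mathbf z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}[section]

\title{High-Dimensional Density Estimation without Smoothness:\\ Convex Structure Acts as Mixed Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

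\begin{document}
\maketitle

\begin{abstract}
The curse of dimensionality in density estimation can be avoided by assuming mixed smoothness. Many models used in practice make a different kind of assumption, such as independence given hidden variables, which restricts how coordinates interact and says nothing about regularity. We show that the two kinds of assumption obey the same formula. For every convex model of bounded densities that is stable under transformations of the individual coordinates, we determine the minimax rate under every H\"older Integral Probability Metric, up to logarithms. It is a mixed smoothness rate, in which the modulus of smoothness is replaced by the Gaussian complexity of the model's mixed differences on a finite grid. For example, mixtures of arbitrarily many bounded measurable product densities on $[0,1]^D$ have Wasserstein rate $n^{-(D+1)/(4D-2)}$, and we obtain exact exponents for Gibbs models with hidden variables and for their intersections. An adversarial estimator attains these rates, while no linear estimator improves on $n^{-1/D}$. The main tool is a new bound on the metric entropy of an arbitrary function class by its restrictions to the product grids of a hyperbolic cross.
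\end{abstract}

\section{Introduction}
A generative model learns a density $p$ on $[0,1]^D$ from $n$ independent observations. Its accuracy is commonly measured by an \emph{Integral Probability Metric} (IPM),
\begin{equation}\label{eq:ipm}
d_{F}(p,q)=\sup_{f\in F}\int f\,(p-q).
\end{equation}
We write $d_\beta$ when the discriminator class $F$ is the unit H\"older ball of order $\beta$. Up to constants, $d_0$ is total variation and $d_1$ is the Wasserstein distance. With no assumption on $p$, the Wasserstein rate is $n^{-1/D}$ for $D\ge3$ \citep{dudley}. Classical smoothness of order $\alpha$ gives the rate $n^{-(\alpha+\beta)/(2\alpha+D)}+n^{-1/2}$ up to logarithms \citep{liang,uppal,nwb}, which is slow unless the smoothness grows with $D$.

Two kinds of assumption are known to keep the exponent away from zero for densities that fill the cube. The first is mixed smoothness. \citet{ding} showed that a linear hyperbolic cross estimator attains $n^{-(\alpha+\beta/D)/(2\alpha+1)}+n^{-1/2}$, up to logarithms, on the mixed smooth Sobolev space $\mathcal H^\alpha_{mix}$. Their motivating example is a product of smooth marginals.

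The second is structure. Fast rates are known for mixtures of a limited number of product densities \citep{vl,ckt}, for Markov random fields \citep{vta1,vta2}, and for factorizable densities \citep{kwon}. Each of these results treats one model, and each also assumes Lipschitz or H\"older regularity. \citet{be} showed that some quantitative assumption is needed, since Markov chains with arbitrary kernels still have Wasserstein rate $n^{-1/D}$. They obtained faster rates for Lipschitz kernels.

In this work we ask what structure is worth by itself. The only quantitative assumption that we need is a bound in supremum norm. We call an assumption \emph{structural} if it survives arbitrary measurable transformations of the individual coordinates, so that it carries no regularity. We consider convex assumptions, which is what one gets by allowing an unrestricted hidden variable. We find the minimax rate for all such models at once, alone or combined with smoothness. Table \ref{tab} lists three special cases next to earlier results.

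\begin{table}[h]
\centering\small
\caption{Wasserstein rates $n^{-\kappa}$ for $D\ge3$, up to logarithms. Exponents are capped at $1/2$. The first three models are defined in Section \ref{sec:latent}; $D$ is odd in the third.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Reference & Structure & Regularity & Exponent $\kappa$\\
\midrule
This work & mixtures of products & bounded & $\frac{D+1}{4D-2}$\\[1ex]
This work & $r$-body, hidden variables & bounded & $\frac1r\wedge\frac{D-r+2}{4D-2r}$\\[1ex]
This work & hidden state at every cut & bounded & $\frac{D+3}{6D-2}$\\[1ex]
\citet{ding} & none & $\mathcal H^\alpha_{mix}$ & $\frac{\alpha+1/D}{2\alpha+1}$\\[1ex]
\citet{nwb} & none & $\mathcal W^\alpha_\infty$ & $\frac{\alpha+1}{2\alpha+D}$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We attach to every convex structure a \emph{mixed modulus}, defined by a finite-dimensional Gaussian maximum. We prove upper and lower bounds, matching up to logarithms, in which this modulus plays exactly the role of a modulus of mixed smoothness (Theorems \ref{thm:upper} and \ref{thm:lower}).
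\item We prove that the metric entropy of any bounded function class on a product space is controlled by its Gaussian widths on small product grids (Theorem \ref{thm:entropy}). This result needs neither convexity nor invariance.
\item We compute the exponent for Gibbs models with hidden variables and for all finite intersections of them (Theorem \ref{thm:latent}). Assumptions that each suffer from the curse of dimensionality can remove it when imposed together.
\item We show that mixtures of products are the easiest convex structure with a $D$-way interaction. We also show that linear estimators, including hyperbolic cross estimators, gain nothing from any such structure (Theorem \ref{thm:linear}).
\end{itemize}

Section \ref{sec:pre} defines the models and Section \ref{sec:est} the estimator. Section \ref{sec:minimax} states the general results, Section \ref{sec:app} applies them, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

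\section{Preliminaries}\label{sec:pre}

\textbf{Notation}\quad Let $\Omega=[0,1]^D$, $[m]=\{1,\dots,m\}$ and $[\Bm]=\prod_i[m_i]$. For a nonnegative vector $\Bk$, let $|\Bk|=\sum_ik_i$ and $|\Bk|_\infty=\max_ik_i$, and call $\{i:k_i>0\}$ its support. Inequalities between vectors are entrywise. The letter $g$ denotes a standard Gaussian vector. We fix $L>1$ and $\alpha,\beta\ge0$ with $\alpha+\beta>0$, and take $n\ge3$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $D,\alpha,\beta,L$. We write $\Lambda_n$ for a factor $C(\log n)^{C}$ that may change from line to line.

\medskip\noindent\textbf{H\"older spaces}\quad For $\beta>0$, $\mathcal W^\beta_\infty$ consists of the functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded, those of the highest order being H\"older with exponent $\beta-\lceil\beta\rceil+1$. We put $\mathcal W^0_\infty=L^\infty$.

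\medskip\noindent\textbf{Mixed smooth Sobolev spaces}\quad The space $\mathcal H^\alpha_{mix}$ is the Hilbert tensor product of $D$ copies of the Sobolev space $H^\alpha[0,1]$. The constant function $1$ has norm one in all these spaces. We treat two choices of a smoothness space $\mathcal B$ together:
\[
b(\Bk)=2^{-\alpha|\Bk|}\ \text{ if }\mathcal B=\mathcal H^\alpha_{mix},\qquad
b(\Bk)=2^{-\alpha|\Bk|_\infty}\ \text{ if }\mathcal B=\mathcal W^\alpha_\infty .
\]

\medskip\noindent\textbf{Structures}\quad We describe a structural assumption by the arrays that it allows on finite grids.

\begin{defn}\label{def:structure}
A \emph{convex structure} $\CS$ is a family of compact convex sets $\CS_\Bm\subset[0,1]^{[\Bm]}$, indexed by vectors $\Bm$ of $D$ positive integers, with two properties.
\begin{enumerate}
\item[(i)] Each $\CS_\Bm$ contains the constant arrays $0$ and $1$.
\item[(ii)] If $f\in\CS_\Bm$ and $\varphi_i:[m_i']\to[m_i]$ are arbitrary maps, then the array $\Ba\mapsto f(\varphi_1(a_1),\dots,\varphi_D(a_D))$ lies in $\CS_{\Bm'}$.
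\end{enumerate}
A measurable function $f$ on $\Omega$ \emph{has structure $\CS$} if, for every $\Bm$ and almost every choice of points $z_{i,a}\in[0,1]$, the array $(f(z_{1,a_1},\dots,z_{D,a_D}))_{\Ba\in[\Bm]}$ lies in $\CS_\Bm$.
\end{defn}

The statistical model is
\[
\CP(\CS)=\{p\text{ a density on }\Omega:\ p/L\text{ has structure }\CS,\ \|p\|_{\mathcal B}\le L\}.
\]
For $\alpha=0$ the last condition is void. One example of a convex structure is the set of arrays in $[0,1]$ that are sums of functions of at most $r$ variables. Others are the closed convex hulls of the arrays in $[0,1]$ that are products, that have a given tensor rank, or that are Markov with respect to a given graph.

Let $\Bk\ne0$ be a vector of nonnegative integers, and consider the grid $[2^\Bk]=\prod_i[2^{k_i}]$. In each direction with $k_i\ge1$, group the labels into consecutive pairs. This cuts the grid into $N_\Bk=\prod_{k_i\ge1}2^{k_i-1}$ cells, indexed by $\Bs\in\rho(\Bk)$. The Haar array $h_\Bs$ is the tensor product of the vectors $(1,-1)$ on cell $\Bs$, and is zero elsewhere. Thus $\delta_\Bs f=\langle f,h_\Bs\rangle/\langle h_\Bs,h_\Bs\rangle$ is a normalized mixed difference of $f$.

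\begin{defn}\label{def:modulus}
The \emph{mixed modulus} of $\CS$ is
\[
\gamma(\Bk)=\gamma_\CS(\Bk)=\frac1{N_\Bk}\,\E\max_{\tau\in T_\Bk}\langle g,\tau\rangle,
\qquad T_\Bk=\big\{(\delta_\Bs f)_{\Bs\in\rho(\Bk)}:f\in\CS_{2^\Bk}\big\}.
\]
\end{defn}

Mixed smoothness makes the mixed differences small. A structure may leave them of order one, and $\gamma(\Bk)$ measures only how well they can correlate with noise.

\section{Adversarial Hyperbolic Cross Estimators}\label{sec:est}
We use an orthonormal basis of $L^2[0,1]$ consisting of the constant $1$ at level $0$ and of functions $\phi_{j,s}$, $s\in I_j$, at levels $j\ge1$. We require
\begin{equation}\label{eq:wav}
|I_j|\asymp2^j,\qquad \|\phi_{j,s}\|_1\lesssim2^{-j/2},\qquad \sum_s|\phi_{j,s}|\lesssim2^{j/2}.
\end{equation}
We also require that, for $r\in\{\alpha,\beta\}$, the projection onto level $j$ has norm $O(2^{-jr})$ from $\mathcal W^r_\infty$ to $L^\infty$ and from $H^r$ to $L^2$. The piecewise polynomial wavelets of \citet{alpert} of a high enough degree have these properties. Let $\phi_{\Bk,\Bs}$, $\Bs\in I_\Bk=\prod_iI_{k_i}$, be the tensor products, and put
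\[
\theta_\Bk(p)=\Big(2^{|\Bk|/2}\int p\,\phi_{\Bk,\Bs}\Big)_{\Bs\in I_\Bk},\qquad K_\Bk=\{\theta_\Bk(p):p\in\CP(\CS)\}.
\]
For a function on a finite set, $\|\cdot\|_1$ denotes the \emph{average} absolute value.

Let $l=\lceil(\log_2n)/(\alpha+\beta)\rceil$. For $0<|\Bk|_\infty\le l$, let $\varepsilon_\Bk$ be the smallest number of the form $2^jn^{-1/2}$, $j\ge0$, for which $K_\Bk$ has an $\varepsilon_\Bk$-net in $\|\cdot\|_1$ with at most $\exp(n\varepsilon_\Bk^2)$ points. The discriminator class $\Phi$ consists of the functions
\begin{equation}\label{eq:disc}
\frac{2^{|\Bk|/2}}{\varepsilon_\Bk|I_\Bk|}\sum_{\Bs\in I_\Bk}\sign(u_\Bs-u'_\Bs)\,\phi_{\Bk,\Bs},
\end{equation}
where $0<|\Bk|_\infty\le l$ and $u,u'$ range over such a net. Since $\Phi$ is finite, $\CP(\CS)$ has a finite subset $\mathcal Q$ that is a $1$-net for $d_\Phi$. With $\hat p$ the empirical measure of $X_1,\dots,X_n$, our estimator is
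\begin{equation}\label{eq:gan}
\tilde p_n\in\operatorname*{argmin}_{q\in\mathcal Q}\ \max_{f\in\Phi}\ \E_{X\sim q}f(X)-\E_{X\sim\hat p}f(X).
\end{equation}

\begin{rem}
This is a generative adversarial network (GAN) in the nonparametric sense of \citet{liang}, fitted to unsmoothed data. On each level it uses the minimum distance idea of \citet{yatracos}. We make no claim about its computational cost. The statistical difficulty is to find the size of $\varepsilon_\Bk$.
\end{rem}

\section{Minimax Rate under IPM}\label{sec:minimax}
Define
\begin{equation}\label{eq:rate}
r_n(\CS)=\max_{\Bk\ne0}\ 2^{-\beta|\Bk|_\infty}\min\Big\{\gamma_\CS(\Bk),\ b(\Bk),\ \sqrt{N_\Bk/n}\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
For every convex structure $\CS$, the estimator \eqref{eq:gan} satisfies
\[
\sup_{p\in\CP(\CS)}\E\,d_\beta(\tilde p_n,p)\le\Lambda_n\big(r_n(\CS)+n^{-1/2}\big).
\]
\end{theorem}

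\begin{theorem}\label{thm:lower}
For every convex structure $\CS$, with the infimum taken over all estimators,
\[
\inf_{p_n}\sup_{p\in\CP(\CS)}\E\,d_\beta(p_n,p)\gtrsim\frac{r_n(\CS)}{\log n}.
\]
\end{theorem}

The constants do not depend on $\CS$. If $\CS$ contains a nonconstant array, then $\gamma(\Bk)>0$ for some unit vector $\Bk$, so $r_n(\CS)$ is at least of order $n^{-1/2}$. Hence $r_n(\CS)$ is the minimax rate up to logarithms.

In \eqref{eq:rate}, $\sqrt{N_\Bk/n}$ is the stochastic error from keeping level $\Bk$ in a series estimator, and $b(\Bk)$ is the bias from dropping it. The structure enters only by replacing $b$ with $b\wedge\gamma$. So a structure with $\gamma(\Bk)\asymp2^{-a|\Bk|}$ is worth $a$ mixed derivatives, although its densities need not be continuous. With no structure we have $\gamma\asymp1$, and \eqref{eq:rate} returns the exponent of \citet{ding}.

To prove Theorem \ref{thm:upper} we must bound the entropy of $K_\Bk$, and the two usual methods fail. Sudakov's inequality on the full grid can lose a power of the grid size. Restriction to scattered random points forgets the structure, because on points with distinct first coordinates even functions of $x_1$ take arbitrary values. We therefore restrict to smaller \emph{product} grids, of all aspect ratios.

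Let $Z=Z_1\times\dots\times Z_d$ be a product of finite sets. A \emph{shape} is a vector $\Bm$ of $d$ powers of two, and its size is $P(\Bm)=\prod_im_i$. A \emph{grid} $\Bz$ of shape $\Bm$ is a choice of points $z_{i,a}\in Z_i$, $a\in[m_i]$, with repetitions allowed. Write $\Bz_\Ba=(z_{1,a_1},\dots,z_{d,a_d})$ and
\[
\mathcal G(K;\Bz)=P(\Bm)^{-1/2}\,\E\sup_{f\in K}\sum_{\Ba\in[\Bm]}g_\Ba f(\Bz_\Ba).
\]

\begin{theorem}\label{thm:entropy}
Let $K\subset[-1,1]^Z$ be arbitrary, let $N\ge1$ be a power of two, and let $0<\epsilon\le1$. Suppose that $\mathcal G(K;\Bz)\le\epsilon\sqrt N$ for every grid of size at most $N$. Put $B=256\vee\log_2(N/\epsilon)$. Then $K$ can be partitioned into at most $\exp(B^3N)$ sets of $\|\cdot\|_1$-diameter at most $B^{C_d}\epsilon$, where $C_d$ depends only on $d$.
\end{theorem}

The shapes of size at most $N$ form a hyperbolic cross. For $d=1$, bounds of this type follow from random restriction and Sudakov's inequality; see \citet{mv}. For $d\ge2$ the points of a random grid are strongly dependent, and the union bound behind that argument is not available. Our proof is information-theoretic. It combines rate-distortion theory with the conditioning device known as pinning or correlation rounding \citep{montanari,rt}.

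Mixed moduli also combine as moduli of smoothness do.

\begin{prop}\label{prop:cap}
For convex structures $\CS$ and $\CS'$,
\[
|\Bk|^{-1}\big(\gamma_\CS(\Bk)\wedge\gamma_{\CS'}(\Bk)\big)\lesssim\gamma_{\CS\cap\CS'}(\Bk)\le\gamma_\CS(\Bk)\wedge\gamma_{\CS'}(\Bk).
\]
\end{prop}

\section{Applications to High-Dimensional Problems}\label{sec:app}

\subsection{Models with Hidden Variables}\label{sec:latent}
Let $\CE$ be a family of subsets of $[D]$ whose union is $[D]$. Consider the densities
\begin{equation}\label{eq:gibbs}
p(\Bx)=L\int\prod_{E\in\CE}u_E(\Bx_E,y)\,\pi(dy),\qquad0\le u_E\le1.
\end{equation}
Here $\pi$ is a probability measure on an arbitrary space, and the factors $u_E$ are only measurable. Let $\CS(\CE)$ be the convex hull of the arrays $\prod_Eu_E(\Ba_E)$ with $0\le u_E\le1$. It is a convex structure, and $p/L$ has this structure. We may also require several representations \eqref{eq:gibbs} at once, each with its own hidden variable.

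\begin{theorem}\label{thm:latent}
Let $\CS=\CS(\CE_1)\cap\dots\cap\CS(\CE_q)$. For $\Bw\in[0,1]^D$ with $|\Bw|_\infty=1$, put
\[
a(\Bw)=\max\Big\{\log_2\frac1{b(\Bw)},\ \frac12\max_{j\le q}\min_{E\in\CE_j}\sum_{i\notin E}w_i\Big\}.
\]
Up to powers of $\log n$, the minimax risk over $\CP(\CS)$ under $d_\beta$ is $n^{-\kappa}$, where
\[
\kappa=\frac12\wedge\min_{\Bw}\frac{a(\Bw)+\beta}{2a(\Bw)+|\Bw|}.
\]
In particular, the following hold without smoothness, that is, for $\alpha=0$.
\begin{enumerate}
\item[(i)] If $q=1$ and the largest set in $\CE_1$ has $r$ elements, then
\[
\kappa=\frac12\wedge\frac\beta r\wedge\frac{D-r+2\beta}{4D-2r}.
\]
\item[(ii)] If $D\ge3$ is odd and $\CE_j=\{\{1,\dots,j\},\{j+1,\dots,D\}\}$ for $1\le j<D$, then
\[
\kappa=\frac12\wedge\beta\wedge\frac{D-1+4\beta}{6D-2}.
\]
\end{enumerate}
\end{theorem}

The densities used in our lower bound have the form \eqref{eq:gibbs} for each $\CE_j$. So the same rates hold if the model is defined directly by these representations.

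The case $r=1$ of (i) is the class of mixtures of product densities whose components have supremum norm at most $L$ on average. The number of components is unrestricted. For large enough $L$, this class contains hidden Markov models and decoders with independent outputs, provided that the output densities are bounded. The case $r=2$ covers pairwise Markov random fields with bounded potentials and any hidden variables. For general $r$, the Wasserstein exponent is at least $1/(r\vee4)$ in every dimension. The exponent $1/4$ is familiar from estimation over convex hulls, for instance in max-norm tensor completion \citep{gpy}.

In (ii), the past and the future are independent given some hidden state, at every time. By (i), any one of these assumptions gives an exponent of at most $2\beta/D$. Together they give a Wasserstein exponent above $1/6$.

\subsection{Improved Rate for GANs}
We now compare \eqref{eq:gan} with \emph{linear} estimators, those of the form $\frac1n\sum_i\nu_{X_i}$ for a fixed family of finite signed measures $\nu_\Bx$. They include the empirical measure, kernel estimators, and hyperbolic cross estimators with any deterministic smoothing weights.

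We say that $\CS$ \emph{has a $D$-way interaction} if $\gamma_\CS(1,\dots,1)>0$. This fails only when every array in $\CS$ is a sum of functions of fewer than $D$ variables. All the structures of Section \ref{sec:latent} have one.

\begin{theorem}\label{thm:linear}
Let $\alpha=0$, and let $\CS$ be a convex structure with a $D$-way interaction. There is $c>0$, which also depends on $\CS$, such that the following hold for the worst-case $d_\beta$ risk over $\CP(\CS)$.
\begin{enumerate}
\item[(i)] Every estimator has risk at least $c\,n^{-(D-1+2\beta)/(4D-2)}/\log n$.
\item[(ii)] Every linear estimator has risk at least $c\,n^{-\beta/D}$.
\end{enumerate}
\end{theorem}

By (i), no such structure has a better exponent than mixtures of products, and $1/4$ is the best possible exponent as $D\to\infty$. By (ii), linear smoothing of the data cannot exploit structure. A polynomial advantage of GANs over linear estimators was shown for some Besov classes by \citet{uppal}. Here the GAN exponent stays bounded away from zero while the linear exponent tends to zero with the dimension.

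\section{Conclusions}\label{sec:conc}
For every convex structural model, the minimax rate under H\"older IPMs is a mixed smoothness rate, and finding it reduces to one Gaussian maximum on a finite grid. Hidden-variable models can therefore be learned at rates whose exponents do not vanish with $D$, even when the densities are only bounded and measurable.

These results concern exponents. The constants depend on $D$ and $L$, and the power of $\log n$ in our proof of Theorem \ref{thm:upper} grows exponentially with $D$. For a nonconvex structure, Theorem \ref{thm:upper} applies to the convex hull but need not be sharp. We do not know whether the rates can be attained in polynomial time.

\appendix
\numberwithin{equation}{section}
\section*{Supplementary}

\section{Proof of Theorem \ref{thm:upper}}
This section uses Theorem \ref{thm:entropy}, which is proved independently in Section \ref{sec:entropy}. We begin with two lemmas.

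\begin{lem}\label{lem:mono}
If $\Bk\le\Bk'$ have the same support, then $\gamma(\Bk')\le\gamma(\Bk)$ and $\sqrt{N_\Bk}\,\gamma(\Bk)\le\sqrt{N_{\Bk'}}\,\gamma(\Bk')$.
\end{lem}
\begin{proof}
Split $\rho(\Bk')$ into $q=N_{\Bk'}/N_\Bk$ translates of $\rho(\Bk)$. By Definition \ref{def:structure}(ii), the restriction of an element of $T_{\Bk'}$ to a translate lies in $T_\Bk$. Hence $N_{\Bk'}\gamma(\Bk')\le qN_\Bk\gamma(\Bk)$. By the same property, the periodic extension of an element of $T_\Bk$ lies in $T_{\Bk'}$. Hence $N_{\Bk'}\gamma(\Bk')\ge\sqrt q\,N_\Bk\gamma(\Bk)$.
\end{proof}

Fix an integer $j_0\ge0$ with $2^{j+j_0-1}\ge2|I_j|$ for all $j\ge1$. If $\Bk$ has support $A$, let $\Bk^+=\Bk+j_0\mathbf 1_A$. Let $\mathcal D(\Bk)$ be the set of all $\Bk'\le\Bk^+$ with support $A$, and put
\[
\eta_\Bk=n^{-1/2}+\max_{\Bk'\in\mathcal D(\Bk)}\min\big\{\gamma(\Bk'),\sqrt{N_{\Bk'}/n}\big\}.
\]
Since $|\delta_\Bs f|\le1/2$, we have $\gamma\le0.4$ and $\eta_\Bk\le1$.

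\begin{lem}\label{lem:eps}
$\varepsilon_\Bk\le\Lambda_n\eta_\Bk$.
\end{lem}
\begin{proof}
Regard $K_\Bk$ as a class of functions on $\prod_{i\in A}I_{k_i}$. It is bounded by a constant. Consider a grid $\Bz=(s_{i,a})$ of shape $\Bm$ in this product, and define $\Bk'$ with support $A$ by $2^{k'_i-1}=m_i$. We claim that
\begin{equation}\label{eq:width}
\mathcal G(K_\Bk;\Bz)\lesssim\sqrt{N_{\Bk'}}\,\gamma(\Bk').
\end{equation}
For $j\ge1$ the function $\phi_{j,s}$ has mean zero. By \eqref{eq:wav}, we can therefore write $2^{j/2}\phi_{j,s}=C_0(\nu^+_{j,s}-\nu^-_{j,s})$ with probability densities $\nu^\pm_{j,s}$ and a common constant $C_0$. For $i\in A$, draw the $a$-th pair of points in direction $i$ from $\nu^+_{k_i,s_{i,a}}\otimes\nu^-_{k_i,s_{i,a}}$. For $i\notin A$, draw one uniform point. All draws are independent.

The restriction of $p/L$ to the resulting grid lies in $\CS_{2^{\Bk'}}$ almost surely. The expectation of its vector of mixed differences therefore lies in $T_{\Bk'}$. This expectation is the restriction of $\theta_\Bk(p)$ to $\Bz$, divided by $L(2C_0)^{|A|}$. This proves \eqref{eq:width}.

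Next we reduce to grids with $m_i\le M_i:=2^{k_i^+-1}$. If $m_i>M_i$, split $[m_i]$ into groups of size at most $2m_i/M_i$ on which $s_{i,a}$ is constant. At most $|I_{k_i}|+M_i/2\le M_i$ groups are needed. Keep one point from each group, and pad arbitrarily to length $M_i$. This gives a grid $\Bz'$ of shape $m_i'=m_i\wedge M_i$. The Gaussian sum over $\Bz$ is a sum over $\Bz'$ with independent Gaussian coefficients of variance at most $2^DP(\Bm)/P(\Bm')$. Hence $\mathcal G(K_\Bk;\Bz)\le2^{D/2}\mathcal G(K_\Bk;\Bz')$.

Let $N$ be the power of two in $[n\eta_\Bk^2,2n\eta_\Bk^2)$. Suppose first that $N\le N_{\Bk^+}$. Every $\Bk'\in\mathcal D(\Bk)$ with $N_{\Bk'}\le N$ lies below some $\Bk''\in\mathcal D(\Bk)$ with $N_{\Bk''}=N$. Since $\sqrt{N/n}\ge\eta_\Bk$, the definition of $\eta_\Bk$ forces $\gamma(\Bk'')\le\eta_\Bk$. By \eqref{eq:width} and Lemma \ref{lem:mono}, $\mathcal G(K_\Bk;\Bz)\lesssim\eta_\Bk\sqrt N$ for all grids of size at most $N$. Theorem \ref{thm:entropy}, applied to a constant multiple of $K_\Bk$, gives a $\Lambda_n\eta_\Bk$-net with at most $\exp(\Lambda_nn\eta_\Bk^2)$ points.

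If $N>N_{\Bk^+}$, then $|I_\Bk|<N$, and rounding the entries to multiples of $1/n$ gives such a net.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\Delta_\Bk$ be the projection onto level $\Bk$. The one-dimensional projections are uniformly bounded on $L^\infty$. Applying the decay estimate in a direction where $k_i$ is largest gives $\|\Delta_\Bk f\|_\infty\lesssim2^{-\beta|\Bk|_\infty}\|f\|_{\mathcal W^\beta_\infty}$. Also $\|\Delta_\Bk(p-q)\|_{L^1}\lesssim\|\theta_\Bk(p-q)\|_1$. Thus, for $p,q\in\CP(\CS)$,
\begin{equation}\label{eq:sum}
d_\beta(p,q)\lesssim\sum_{\Bk\ne0}2^{-\beta|\Bk|_\infty}\|\theta_\Bk(p-q)\|_1 .
\end{equation}
Moreover $\|\theta_\Bk(p)\|_1\lesssim\|\Delta_\Bk p\|_{L^2}\lesssim b(\Bk)$. For $\mathcal H^\alpha_{mix}$ this holds because the norm of a tensor product of Hilbert space operators is the product of their norms. Since $b(\Bk)\le2^{-\alpha|\Bk|_\infty}$, the terms of \eqref{eq:sum} with $|\Bk|_\infty>l$ sum to at most $\Lambda_n/n$.

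Level $\Bk$ contributes at most $\exp(2n\varepsilon_\Bk^2)$ functions to $\Phi$, each bounded by $C/\varepsilon_\Bk$. By Hoeffding's maximal inequality, their largest empirical deviation has expectation at most $C$. Summing over levels gives $\E\,d_\Phi(\hat p,p)\le\Lambda_n$. By \eqref{eq:gan}, $d_\Phi(\tilde p_n,p)\le2d_\Phi(\hat p,p)+1$.

Now take $u,u'$ in \eqref{eq:disc} within $\varepsilon_\Bk$ of $\theta_\Bk(\tilde p_n)$ and $\theta_\Bk(p)$. This gives $\|\theta_\Bk(\tilde p_n-p)\|_1\le\varepsilon_\Bk\big(4+d_\Phi(\tilde p_n,p)\big)$. By Lemma \ref{lem:eps},
\[
\E\|\theta_\Bk(\tilde p_n-p)\|_1\le\Lambda_n\min\{b(\Bk),\eta_\Bk\}.
\]
For $\Bk'\in\mathcal D(\Bk)$ we have $b(\Bk)\lesssim b(\Bk')$ and $2^{-\beta|\Bk|_\infty}\lesssim2^{-\beta|\Bk'|_\infty}$. So each of the at most $(l+1)^D$ remaining terms of \eqref{eq:sum} has expectation at most $\Lambda_n(r_n(\CS)+n^{-1/2})$.
\end{proof}

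\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:cap}}\label{sec:lower}
For a symmetric convex body $T$, let $\|\cdot\|_T$ be the norm with unit ball $T$, and let $\|\cdot\|_T^*$ be the dual norm. We use the following classical estimate.

\begin{lem}[\citealp{ftj}; {\citealp[Chapters 2--3]{pisier}}]\label{lem:ell}
For every symmetric convex body $T\subset\Real^N$ there is a positive definite matrix $M$ with
$\E\|Mg\|_T\cdot\E\|M^{-1}g\|_T^*\le CN\log(2N)$, where $C$ is universal.
\end{lem}

The next lemma turns Gaussian complexity into a large set of admissible perturbations. Write $h_\tau=\sum_\Bs\tau_\Bs h_\Bs$.

\begin{lem}\label{lem:vol}
There is $c_0>0$, depending only on $D$, such that for $0<a\le c_0\gamma(\Bk)/|\Bk|$ the set
\[
\Theta=\big\{\tau\in[-a,a]^{N_\Bk}:\tfrac12+h_\tau\in\CS_{2^\Bk}\big\}
\]
is convex and symmetric and has volume at least $(c_0a)^{N_\Bk}$.
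\end{lem}
\begin{proof}
Write $N=N_\Bk$, $T=T_\Bk$ and $S=\CS_{2^\Bk}$. Let $\Gamma$ be the group of relabelings that, in each direction, permute the pairs and swap the labels within any chosen pairs. It preserves $S$ and acts transitively on the grid. On the coefficients $\tau$ it acts by tensor products $O$ of signed permutation matrices. These include $-I$, so $T$ and $\Theta$ are symmetric. Both are convex.

For any matrix $M$, the average of $OMO^{-1}$ over $\Gamma$ is $(\tr M/N)I$. Indeed, the signs remove the off-diagonal entries and the permutations equalize the diagonal ones. Applied to the projection onto the span of $T\ne\{0\}$, this shows that $T$ has full dimension. Applied to the matrix of Lemma \ref{lem:ell}, with the triangle inequality, it gives
\[
\frac{\tr M}N\,\E\|g\|_T\le\E\|Mg\|_T,\qquad\frac{\tr M^{-1}}N\,\E\|g\|_T^*\le\E\|M^{-1}g\|_T^* .
\]
We have $\tr M\,\tr M^{-1}\ge N^2$, $\E\|g\|_T^*=N\gamma(\Bk)$ and $2N\le2^{|\Bk|}$. Therefore $\E\|g\|_T\le C|\Bk|/\gamma(\Bk)$. If $\tau$ is uniform on $[-a,a]^N$, the contraction principle gives $\E\|\tau\|_T\le a\sqrt{\pi/2}\,\E\|g\|_T\le1/2$ for small $c_0$. So $T$ contains at least half of this cube.

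It remains to realize many of these $\tau$ around a common center. Let $\tau\in T$ be the vector of mixed differences of $f\in S$. Let $\sigma_i$ swap the labels in every pair in direction $i$. Then
\[
h_\tau=\prod_{k_i\ge1}\tfrac12(I-\sigma_i)f=\tfrac12(f_+-f_-),
\]
where $f_+,f_-\in S$ are the averages of the relabelings of $f$ by an even and by an odd number of the $\sigma_i$. Following \citet{rs}, note that $f'+h_\tau\in S$ for every $f'\in\frac12(f_-+S)$. This subset of $S$ has relative volume $2^{-\dim S}\ge2^{-2^DN}$. Put $\Theta(f')=\{\tau\in[-a,a]^N:f'+h_\tau\in S\}$. By Fubini's theorem, some $f'\in S$ satisfies
\[
\vol\Theta(f')\ge2^{-2^DN-1}(2a)^N .
\]
The sets $\Theta(f'\circ\varphi)$, $\varphi\in\Gamma$, have equal volumes. Their Minkowski average lies in $\Theta(\bar f)$, where $\bar f$ is the average of the arrays $f'\circ\varphi$. By the Brunn--Minkowski inequality, $\Theta(\bar f)$ obeys the same volume bound. By transitivity, $\bar f$ is constant. Averaging $\bar f+h_\tau$ with the constant $1-\bar f$ shows that $\frac12\Theta(\bar f)\subset\Theta$.
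\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assume $r_n(\CS)>0$. By Lemma \ref{lem:mono}, the maximum in \eqref{eq:rate} is attained at some $\Bk$ with $N=N_\Bk<2n$, so $|\Bk|\lesssim\log n$. Let
\[
a=\min\big\{c_0\gamma(\Bk)/|\Bk|,\ b(\Bk),\ \sqrt{N/n}\big\}.
\]
Fix a nonzero smooth $\psi$, supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put
\[
\Psi_\Bs(\Bx)=\prod_{k_i\ge1}\psi(2^{k_i-1}x_i-s_i+1),\qquad\Psi_\tau=\sum_\Bs\tau_\Bs\Psi_\Bs,\qquad p_\tau=1+\lambda\Psi_\tau,
\]
where $\lambda>0$ is a small constant.

We check that $p_\tau\in\CP(\CS)$ for $\tau\in\Theta$. Let $\xi_1,\dots,\xi_D$ be independent and uniform on $[-1,1]$. For $k_i\ge1$, define a random map $\varphi_i$ as follows. If $x_i$ lies in the $s$-th of $2^{k_i-1}$ equal intervals, send it to the first label of pair $s$ when $\xi_i\le\psi(2^{k_i-1}x_i-s+1)$, and to the second label otherwise. For $k_i=0$ let $\varphi_i$ be constant. Then
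\[
\tfrac12+\Psi_\tau(\Bx)=\E\,(\tfrac12+h_\tau)\big(\varphi_1(x_1),\dots,\varphi_D(x_D)\big),
\]
so $\frac12+\Psi_\tau$ has structure $\CS$. If $\lambda\le1\wedge2(L-1)$, then $p_\tau/L$ is a convex combination of this function and a constant in $[0,1]$. Also $p_\tau\ge1/2$ and $\int p_\tau=1$.

For the smoothness constraint, we have $\|\Psi_\tau\|_{\mathcal B}\lesssim a/b(\Bk)\le1$. For $\mathcal W^\alpha_\infty$ this follows by scaling. For $\mathcal H^\alpha_{mix}$, the map $\tau\mapsto\Psi_\tau$ is a tensor product of maps $\ell^2\to H^\alpha$ with norms $O(2^{k_i(\alpha-1/2)})$. Thus $\|p_\tau\|_{\mathcal B}\le L$ for small $\lambda$.

The test function $c2^{-\beta|\Bk|_\infty}\sum_\Bs\sign(\tau_\Bs-\tau'_\Bs)\Psi_\Bs$ gives
\[
d_\beta(p_\tau,p_{\tau'})\gtrsim\lambda2^{-\beta|\Bk|_\infty}\|\tau-\tau'\|_1 .
\]
A ball of radius $c_1a$ for the averaged norm $\|\cdot\|_1$ has volume $(2c_1aN)^N/N!\le(2ec_1a)^N$. By Lemma \ref{lem:vol}, for small $c_1$ the set $\Theta$ contains $16^N$ points that are $c_1a$-separated. The Kullback--Leibler divergence between any two of the corresponding $n$-fold product laws is at most $Cn\lambda^2a^2$, which is at most $N$ for small $\lambda$. By Fano's inequality, every test among them errs with probability at least $1-(N+\log2)/(N\log16)>1/3$. The minimax risk is therefore at least $c2^{-\beta|\Bk|_\infty}a\gtrsim r_n(\CS)/\log n$.
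\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cap}]
The upper bound follows from inclusion. For the lower bound, we may assume that $a=c_0(\gamma_\CS(\Bk)\wedge\gamma_{\CS'}(\Bk))/|\Bk|$ is positive. Let $\Theta,\Theta'$ be the sets given by Lemma \ref{lem:vol}, and let $N=N_\Bk$. The function $y\mapsto\vol(\Theta\cap(\Theta'+y))$ is even and log-concave, so it is largest at $0$. It is supported in $[-2a,2a]^N$ and has integral $\vol\Theta\,\vol\Theta'$. Hence $\vol(\Theta\cap\Theta')\ge(c_0^2a/4)^N$.

The set $\Theta\cap\Theta'$ lies in the set $T_\Bk$ of $\CS\cap\CS'$. Urysohn's inequality states that $\E\max_{\tau\in V}\langle g,\tau\rangle\ge cN(\vol V)^{1/N}$ for every convex body $V\subset\Real^N$. It gives $\gamma_{\CS\cap\CS'}(\Bk)\gtrsim a$.
\end{proof}

\section{Proof of Theorem \ref{thm:entropy}}\label{sec:entropy}
In this section $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure on the relevant finite set, and $I$ denotes mutual information.

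\subsection{An Information Inequality}
Let $(U,F)$ be a random pair taking finitely many values, where $F$ is a function $Z\to[-\frac12,\frac12]$. Put $G=\E[F\mid U]$ and $\Var F=\E\|F-\E F\|^2$. We will only use the case $U=F$, but the induction needs a general label $U$.

A \emph{message} is a random variable $W$ with finitely many values that is generated from $U$ and independent randomness. For $N>0$, let
\[
\mathsf C_N(U,F)=\min_W\big\{I(U;W)+N\err(W)\big\},\qquad\err(W)=\E\big\|G-\E[G\mid W]\big\|^2 .
\]
The minimum is attained by Carath\'eodory's theorem, since the objective is the average of a continuous function of the posterior law of $U$.

For a shape $\Bm$, draw a grid $\Bz$ whose points $z_{i,a}$ are uniform and independent of each other and of $(U,F)$. Observe
\[
Y_\Ba=F(\Bz_\Ba)+\sqrt{P(\Bm)/N}\,g_\Ba,\qquad\Ba\in[\Bm],
\]
with independent noise. We call $N$ the precision, and put $J_{\Bm,N}=I(U;Y\mid\Bz)$. This is nondecreasing in $N$. Let $\mathsf J_N(U,F)$ be the sum of $J_{\Bm,N}$ over all shapes with $P(\Bm)\le N\vee1$. We allow $d=0$, in which case $F$ is a number and the only shape is the empty one, of size $1$.

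The following lemma says that if no grid reveals much about $U$, then $G$ has a short approximate description.

\begin{lem}\label{lem:info}
For every $d\ge0$ there is $c_d$ with the following property. If $B\ge2$ and $N=2^j$ for a possibly negative integer $j\le B$, then
\begin{equation}\label{eq:info}
\mathsf C_N(U,F)\le B^{c_d}\,\mathsf J_N(U,F)+\frac NB\big(\Var F+2^{-B}\big).
\end{equation}
\end{lem}

\begin{proof}
We use induction on $d$.

\smallskip\noindent\emph{The case $d=0$.} Subtract the mean, so that $\E F=0$ and $|F|\le1$. Put $q=\E\min\{NG^2,1\}$, and let $W$ be $\sqrt NG$ rounded toward zero. Then $N\err(W)\le q$ and $\pi:=\mathbb P(W\ne0)\le q$. If $N<1$, then $W=0$. Otherwise $W$ takes at most $2\sqrt N$ nonzero values, so its entropy is at most $\pi\log(2e\sqrt N/\pi)$. Using $\pi\log(1/\pi)\le\pi\log(1/\delta)+\delta$ with $\delta=2^{-B}/B$, we obtain in both cases
\begin{equation}\label{eq:scalar}
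\mathsf C_N\le4Bq+N2^{-B}/B .
\end{equation}

For laws $\mu,\nu$ of a real variable $Y$, the Cauchy--Schwarz inequality gives
\[
(\E_\mu Y-\E_\nu Y)^2\le2(\E_\mu Y^2+\E_\nu Y^2)\int(\sqrt{d\mu}-\sqrt{d\nu})^2,
\]
and the integral is at most the Kullback--Leibler divergence. Apply this to the law of $Y$ given $U$ and the marginal law of $Y$. With $\sigma=N(\E[F^2\mid U]+\E F^2)$, it yields
\[
\mathsf J_N\ge\E\,\frac{NG^2}{2(\sigma+2)} .
\]
Separating the cases $\sigma\le R$ and $\sigma>R$ shows that
\[
\min\{NG^2,1\}\le(R+2)\frac{NG^2}{\sigma+2}+\frac\sigma R .
\]
Hence $q\le2(R+2)\mathsf J_N+2N\Var F/R$. Taking $R=8B^2$ and using \eqref{eq:scalar} proves \eqref{eq:info} with exponent $10$.

\smallskip\noindent\emph{The induction step.} Let $d\ge1$ and $v=\Var F+2^{-B}$. We will apply the lemma in dimension $d-1$ with $B_1=4B^2$ in place of $B$. Put
\[
A_1=B_1^{c_{d-1}},\qquad H=(B+1)^{d-1},
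\]
so that $H$ bounds the number of $(d-1)$-dimensional shapes of size at most $N\vee1$. Let $Q$ be the power of two in $[16A_1HB^2,32A_1HB^2)$, and let $t_*=N/Q^2$. Let $\mathcal T=\{1,2,4,\dots,t_*\}$ if $t_*\ge1$, and $\mathcal T=\{t_*\}$ otherwise. Then $|\mathcal T|\le2B$.

For $x\in Z_1$, let $F_x$ and $G_x$ be the slices with first coordinate $x$. For a message $S$, define the average cost of describing one slice given $S$:
\[
\kappa_t(S)=\E_x\min_W\Big\{I(U;W\mid S)+t\,\E\big\|G_x-\E[G_x\mid S,W]\big\|^2\Big\}.
\]
Here $x$ is uniform, and $W$ is generated from $(U,S)$ and fresh randomness. A constant $W$ gives $\kappa_t(S)\le t\err(S)\le tv$. The values of $G_x$ form a set of diameter at most $1$. So Pinsker's inequality gives $\E\|\E[G_x\mid S,W]-\E[G_x\mid S]\|^2\le\frac12I(U;W\mid S)$, and therefore
\begin{equation}\label{eq:bottom}
\kappa_t(S)=t\err(S)\qquad\text{for }t\le2 .
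\end{equation}

\smallskip\noindent\emph{Step 1: a short message that decorrelates the slices.} Given $S$, build a message $S^+$ as follows. For each $t\in\mathcal T$ with $t<t_*$, draw $m=t_*/t$ fresh uniform points $x_1,\dots,x_m\in Z_1$. For each $x_b$, generate a minimizer $W_b$ in the definition of $\kappa_{2t}(S)$, conditionally independently given $U$, $S$ and the points. Let $S^+$ consist of $S$ and all these points and messages. By conditional independence,
\begin{equation}\label{eq:cost}
I(U;S^+\mid S)\le\sum_{t<t_*}\frac{t_*}t\,\kappa_{2t}(S)\le4Bt_*v .
\end{equation}

If $W$ is generated from $(U,S)$ with fresh randomness, then
\[
I(U;W\mid S^+)=I(U;W\mid S)-I(W;S^+\mid S).
\]
Conditioning on $S^+$ also does not increase the squared error. Hence $\kappa_t(S^+)\le\kappa_t(S)$ for all $t$. More precisely, if $W_x$ is a minimizer for $\kappa_{2t}(S)$ at $x$, then
\[
\E_xI(W_x;S^+\mid S)\le\kappa_{2t}(S)-\kappa_{2t}(S^+).
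\]
The total correlation of the batch at level $t$ therefore satisfies
\[
\mathrm{TC}_t:=\sum_{b=1}^mI(W_b;W_1,\dots,W_{b-1}\mid S,x_1,\dots,x_m)\le\frac{t_*}t\big(\kappa_{2t}(S)-\kappa_{2t}(S^+)\big).
\]

The potential $\mathcal V(S)=\sum_{t\in\mathcal T}\kappa_t(S)/t$ lies in $[0,2Bv]$. Start from a constant message and apply $S\mapsto S^+$ a total of $Q$ times. In one of these steps the potential drops by at most $2Bv/Q$. Fix the message $S$ at the start of that step. By \eqref{eq:cost} and the last display,
\begin{equation}\label{eq:pinned}
I(U;S)\le4BQt_*v=\frac{4BNv}Q,\qquad\sum_{t<t_*}\mathrm{TC}_t\le\frac{4Bt_*v}Q .
\end{equation}

\smallskip\noindent\emph{Step 2: comparing two consecutive precisions.} Fix $t\in\mathcal T$ with $t<t_*$, and let $m=t_*/t$. Let $W_x$ be a minimizer for $\kappa_{2t}(S)$, and put
\[
G'_x=\E[G_x\mid S,W_x]=\E[F_x\mid S,W_x].
\]
If $V$ is generated from $(S,W_x)$, then $I(U;V\mid S)\le I(W_x;V\mid S)$. By orthogonality,
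\[
\E\|G_x-\E[G_x\mid S,V]\|^2=\E\|G_x-G'_x\|^2+\E\|G'_x-\E[G'_x\mid S,V]\|^2 .
\]
The first term on the right has average at most $\kappa_{2t}(S)/(2t)$ over $x$. For each $x$ and each value of $S$, choose $V$ to attain $\mathsf C_t(W_x,F_x)$ under the conditional law, and apply the induction hypothesis to this pair. The conditional variances of $F_x$ average to at most $\Var F$. We get
\begin{equation}\label{eq:level}
\kappa_t(S)\le\tfrac12\kappa_{2t}(S)+A_1\sum_{P(\Bm')\le t}\iota(\Bm')+\frac{tv}{B_1},
\end{equation}
where $\iota(\Bm')=\E_xI(W_x;Y_x\mid S,\Bz')$ and $Y_x$ is the observation of $F_x$ at precision $t$ on a fresh grid $\Bz'$ of shape $\Bm'$.

Now combine $\Bz'$ with the points $x_1,\dots,x_m$ of the batch at level $t$. This gives a grid $\Bz$ of shape $(m,\Bm')$, independent of $(U,F,S)$. The observations $Y=(Y_1,\dots,Y_m)$ of its $m$ slices, with independent noises, form an observation at precision $mt=t_*\le N$. Given $U$ and $\Bz$, the tuple $(S,W_1,\dots,W_m)$ is independent of $Y$. Data processing and the chain rule give
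\begin{align*}
J_{(m,\Bm'),N}&\ge I(W_1,\dots,W_m;Y\mid S,\Bz)\\
&\ge\sum_{b=1}^m\big[I(W_b;Y_b\mid S,\Bz)-I(W_b;W_1,\dots,W_{b-1}\mid S,\Bz)\big]=m\,\iota(\Bm')-\mathrm{TC}_t .
\end{align*}
Substituting into \eqref{eq:level} and dividing by $t$,
\begin{equation}\label{eq:tele}
\frac{\kappa_t(S)}t-\frac{\kappa_{2t}(S)}{2t}\le\frac{A_1}{t_*}\Big(\sum_{P(\Bm')\le t}J_{(t_*/t,\Bm'),N}+H\,\mathrm{TC}_t\Big)+\frac v{B_1}.
\end{equation}

At $t=t_*$, apply the induction hypothesis directly to $(U,F_x)$ given $S$. Since $I(U;Y\mid S,\Bz)\le I(U;Y\mid\Bz)$,
\begin{equation}\label{eq:top}
\frac{\kappa_{t_*}(S)}{t_*}\le\frac{A_1}{t_*}\sum_{P(\Bm')\le t_*\vee1}J_{(1,\Bm'),N}+\frac v{B_1}.
\end{equation}

\smallskip\noindent\emph{Step 3: summation.} Add \eqref{eq:tele} over $t$, and add \eqref{eq:top}. By \eqref{eq:bottom}, the left sides sum to $\err(S)$. The shapes on the right are distinct and have size at most $N\vee1$. With \eqref{eq:pinned}, this gives
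\[
\err(S)\le\frac{A_1}{t_*}\mathsf J_N+\frac{4A_1HBv}Q+\frac{2Bv}{B_1}.
\]
Consequently
\[
\mathsf C_N\le I(U;S)+N\err(S)\le A_1Q^2\mathsf J_N+Nv\Big(\frac{8A_1HB}Q+\frac{2B}{B_1}\Big)\le A_1Q^2\mathsf J_N+\frac{Nv}B .
\]
Finally, $A_1Q^2\le B^{c_d}$ with $c_d=12c_{d-1}+4d+10$.
\end{proof}

\subsection{From Information to Covering Numbers}
Let $\theta\in(\epsilon/2,1]$ be an integer power of two. There are at most $B+2$ such values. Let $K'$ be one of the two classes
\[
\{\tfrac12\cos(f/\theta):f\in K\},\qquad\{\tfrac12\sin(f/\theta):f\in K\}.
\]
By the Sudakov--Fernique inequality, $\mathcal G(K';\Bz)\le\epsilon\sqrt N/\theta$ on every grid of size at most $N$. By Sudakov's inequality, the restriction of $K'$ to such a grid has an $r$-net in $\|\cdot\|$ with at most $\exp(CN\epsilon^2/(\theta r)^2)$ points.

Let $F$ have any finitely supported law on $K'$. Two functions at distance $r$ on the grid give observations with Kullback--Leibler divergence $Nr^2/2$. Comparing with the uniform mixture over the net, as in \citet{yb}, gives
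\[
I(F;Y\mid\Bz)\le CN\epsilon^2/(\theta r)^2+Nr^2/2 .
\]
Take $r^2=\epsilon/\theta$ and sum over the at most $(B+1)^d$ shapes. Then $\mathsf J_N(F,F)\le C(B+1)^dN\epsilon/\theta$. With this same constant $C$, put
\[
r_\theta^2=C(B+1)^dB^{c_d+1}\epsilon/\theta+2^{-B}.
\]

Consider a subset of $K'$ of diameter at most $r$, where $r_\theta\le r\le1$. Let $\mathcal N$ be a maximal $r/4$-separated subset of it, and let $U=F$ be uniform on $\mathcal N$. Lemma \ref{lem:info} gives a message $W$ with
\[
I(F;W)+N\err(W)\le2Nr^2/B .
\]
By Markov's inequality, $\|F-\E[F\mid W]\|<r/8$ with probability at least $1-128/B\ge1/2$. On this event, the nearest point of $\mathcal N$ to $\E[F\mid W]$ is $F$. Fano's inequality gives $\log|\mathcal N|\le2(I(F;W)+\log2)\le2N$. So the subset splits into at most $e^{2N}$ parts of diameter at most $r/2$. Starting from $r=1$, at most $B$ such steps partition $K'$ into at most $e^{2BN}$ sets of diameter at most $r_\theta$.

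Take the common refinement of the induced partitions of $K$, over all $\theta$ and both choices of $K'$. It has at most $\exp(4B(B+2)N)\le\exp(B^3N)$ parts. Let $f,f'$ lie in the same part. At a point where $\theta<|f-f'|\le2\theta$, we have $|e^{if/\theta}-e^{if'/\theta}|\ge2\sin(1/2)$. Such points therefore form a fraction at most $Cr_\theta^2$ of $Z$. Since $2^{-B}\le\epsilon$,
\[
\|f-f'\|_1\le\epsilon+C\sum_\theta\theta r_\theta^2\le B^{C_d}\epsilon .
\]
This proves Theorem \ref{thm:entropy}.\qed

\section{Proof of Theorem \ref{thm:latent}}
We first show that
\begin{equation}\label{eq:gibbsmod}
\gamma_{\CS(\CE)}(\Bk)\asymp\max_{E\in\CE}\,2^{-\frac12\sum_{i\notin E}k_i}.
\end{equation}
By multilinearity, the maximum in Definition \ref{def:modulus} is attained at a product whose factors take values in $\{0,1\}$. The logarithm of the number of such products is at most $\sum_E2^{|\Bk_E|}$. Each has a vector of mixed differences of Euclidean norm at most $\sqrt{N_\Bk}$. The Gaussian maximal inequality gives the upper bound in \eqref{eq:gibbsmod}.

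For the lower bound, let $A$ be the support of $\Bk$, and let $E$ attain the maximum. Then $E$ meets $A$. Given signs $\sigma$ indexed by the cells in the directions of $E\cap A$, take $u_E=\frac12(1+h_\sigma)$. For each $i\in A\setminus E$, multiply by the indicator that the $i$-th label is odd, absorbing it into a factor that contains $i$. The resulting array has $\delta_\Bs f=2^{-1-|A\setminus E|}\sigma(\Bs_{E\cap A})$. Choose each sign to match the corresponding sum of Gaussians. This proves \eqref{eq:gibbsmod}.

Write $\Bk=t\Bw$ with $t=|\Bk|_\infty$. By \eqref{eq:gibbsmod} and Proposition \ref{prop:cap}, the term indexed by $\Bk$ in \eqref{eq:rate} equals
\[
2^{-\beta t}\min\big\{2^{-ta(\Bw)},\ 2^{t|\Bw|/2}n^{-1/2}\big\}
\]
up to constants and powers of $|\Bk|$. Only $|\Bk|\lesssim\log n$ matters, by Lemma \ref{lem:mono}. For fixed $\Bw$, the maximum of this expression over real $t\ge0$ is attained at $t=0$ or at the crossing point $t=\log_2n/(2a(\Bw)+|\Bw|)$. The two values are $n^{-1/2}$ and $n^{-(a(\Bw)+\beta)/(2a(\Bw)+|\Bw|)}$. Rounding $t\Bw$ to a nonzero integer vector changes them by constant factors. The formula for $\kappa$ now follows from Theorems \ref{thm:upper} and \ref{thm:lower}.

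For the special cases, put $u=|\Bw|\in[1,D]$. Note that $\frac12\wedge\frac{a+\beta}{2a+u}$ is nondecreasing in $a$.

(i) We have $a(\Bw)\ge(u-r)_+/2$. Equality holds when $\Bw$ fills a largest set of $\CE_1$ first. The resulting ratio is monotone in $u$ on $[1,r]$ and on $[r,D]$. Evaluating it at $u=1,r,D$ gives the claim.

(ii) Here $a(\Bw)=\frac12\max_j\min\{\sum_{i\le j}w_i,\sum_{i>j}w_i\}$. The partial sums rise from $0$ to $u$ in steps of at most $1$, so one of them is within $1/2$ of $u/2$. Hence $a(\Bw)\ge(u-1)/4$. Equality holds when the middle entry of $\Bw$ is $1$ and all other entries are equal. The resulting ratio is monotone on $[1,D]$, and its values at the endpoints give the claim.\qed

\section{Proof of Theorem \ref{thm:linear}}
In this section constants may depend on $\CS$. Lemma \ref{lem:vol} with $\Bk=(1,\dots,1)$ gives $a_0>0$ such that $\frac12+a_0h$ lies in $\CS$, where $h$ is the Haar array on a $2\times\dots\times2$ grid. Now let $\Bk=(j,\dots,j)$ and $N=N_\Bk$. Repeating and swapping the pair of labels in each direction shows that $\frac12+a_0h_\sigma\in\CS_{2^\Bk}$ for every tensor product $\sigma$ of $D$ sign vectors.

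\medskip\noindent(i) Choose the first sign vector to match the Gaussian sums, and keep the others constant. This gives $\gamma(\Bk)\gtrsim2^{-j(D-1)/2}$. Take $j$ with $2^{j(2D-1)}\asymp n$, and apply Theorem \ref{thm:lower}.

\medskip\noindent(ii) Take $j$ with $n\le N<2^Dn$. As in Section \ref{sec:lower}, for a constant $\lambda>0$ the model contains the uniform density and $p_\sigma=1+\lambda\Psi_\sigma$ for all these $\sigma$. Put
\[
v_\Bs(\Bx)=\int\Psi_\Bs\,d\nu_\Bx,\qquad\bar v_\Bs=\frac1n\sum_iv_\Bs(X_i),\qquad R=\sup_{p\in\CP(\CS)}\E\sum_\Bs\Big|\bar v_\Bs-\int\Psi_\Bs\,p\Big|.
\]
Testing with signed sums of the $\Psi_\Bs$ shows that the worst-case risk is at least $c2^{-j\beta}R\asymp n^{-\beta/D}R$. It suffices to prove $R\gtrsim1$. We may assume that $R$ is finite, so that each $v_\Bs$ is integrable.

Let $M_{\Bs\Bs'}=\int v_\Bs\Psi_{\Bs'}$ and $\mu=(\int\psi^2)^D$, so that $\int\Psi_\Bs^2=\mu/N$. Subtracting the biases at $p_\sigma$ and $p_{-\sigma}$ gives
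\[
\lambda\sum_\Bs\big|(M\sigma)_\Bs-\mu\sigma_\Bs/N\big|\le R .
\]
Thus $\sigma^{\top}M\sigma\ge\mu-R/\lambda$. Averaging over independent uniform sign vectors gives $\tr M\ge\mu-R/\lambda$.

Now let $p$ be uniform. Put $v^0_\Bs=v_\Bs-\int v_\Bs$, and let $\Omega_\Bs$ be the cube of volume $1/N$ that supports $\Psi_\Bs$. Then $M_{\Bs\Bs}\le\int_{\Omega_\Bs}|v_\Bs^0|$. Use symmetrization, and then restrict to the event that exactly one observation falls in $\Omega_\Bs$:
\[
\E\Big|\sum_iv^0_\Bs(X_i)\Big|\ge\frac12\E\max_i|v^0_\Bs(X_i)|\ge\frac n2\Big(1-\frac1N\Big)^{n-1}\int_{\Omega_\Bs}|v^0_\Bs|\ge\frac n{2e}M_{\Bs\Bs}.
\]
Summing over $\Bs$,
\[
2R\ge\sum_\Bs\E|\bar v_\Bs-\E\bar v_\Bs|\ge\frac{\mu-R/\lambda}{2e}.
\]
Hence $R\gtrsim1$.\qed

\end{document}
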